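# How Many Agents Must One Observe? Nearly Tight Bounds for Partially Observable Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially observable mean field methods let each agent act on a sample of $k$ other agents, with the aim of staying close to a Nash equilibrium of the fully observed game. Concentration bounds suggest that $k\approx\varepsilon^{-2}$ is enough for accuracy $\varepsilon$. We show that the worst case is very different. We consider infinite-population games with finitely many states and actions, Lipschitz rewards and transitions, and hidden common shocks that are independent over time. Agents know the game and share a public coin at every step.

We study two settings. In the first, the visible agents are drawn afresh at each step. For each horizon $H$, the worst-case number of agents that must be observed is then of order $\varepsilon^{-(2H+2)}$, up to one logarithmic factor. In the second, each agent keeps watching the same agents, and $O(\varepsilon^{-5})$ of them suffice, with a constant that depends on the horizon and the size of the game. For discounted games with a fixed discount factor, two actions and at most $\log^2(1/\varepsilon)$ states, the first setting requires $\exp(\Theta(\log^2(1/\varepsilon)))$ observed agents, while polynomially many suffice in the second. The lower bounds hold for all policies, and hence for every learning algorithm after any amount of training.

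## 1 Introduction

Mean field reinforcement learning handles many agents by letting each one respond to an aggregate of the others [1]. In a large environment, no agent sees this aggregate. Subramanian, Taylor, Crowley and Poupart [2] therefore proposed to estimate it from the agents in view. They introduced two settings. Under a *Fixed Observation Radius (FOR)*, an agent always sees its neighbours. Under *Probabilistic Distance-based Observability (PDO)*, the visible agents are redrawn at random at each step.

The question behind that work is whether agents who see only a few others can play close to a Nash equilibrium of the fully observed game, and how many others they need to see. The analysis in [2] leaves this open. It treats only the FOR update, takes the whole population to be visible, and gives an error bound containing a term that does not vanish. Later work on subsampling obtained errors of order $\tilde O(k^{-1/2})$ in structured cooperative models [4, 5], the rate at which $k$ samples estimate a distribution.

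We show that this rate does not extend to general games. An agent's incentives today depend on how the population acts tomorrow, and tomorrow's actions can react sharply to the mean field. Each step of the horizon can then make a further factor of $1/\varepsilon$ of precision strategically relevant. This happens even when the mean field itself evolves by a contraction. We also show that agents can escape this effect if they see the same neighbours before and after each transition.

We work in the infinite-population limit, with Lipschitz finite games, independent hidden shocks and public coins. We idealize FOR and PDO by removing the geometry: the visible agents are an unbiased sample, kept in FOR and redrawn in PDO. Within this model, our contributions are to:

1. give a PDO policy with exploitability $O((\log k/k)^{1/(2H+2)})$;
2. prove that the exponent $1/(2H+2)$ is optimal for every $H$ when arbitrary finite action sets are allowed, and that no exponent above $1/(2H)$ is possible even with two actions;
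3. give a FOR policy with exploitability $O(k^{-1/5})$ for every fixed horizon and game size; and
4. deduce a separation between quasi-polynomial (PDO) and polynomial (FOR) sample sizes in discounted games.

These results concern the information needed during play. Our policies use the known model, and we make no claim about the cost of computing or learning them.

## 2 Background Concepts

**Mean field games with common shocks.** There is a set $S$ of $d$ local states. State $s$ has a nonempty set $A(s)$ of at most $M$ actions, and $z=(s,a)$ denotes a state-action pair. Play lasts for steps $t=1,\dots,H$. The *shocks* $\xi_0,\dots,\xi_{H-1}$ are independent random variables in standard Borel spaces. They affect all agents and are not observed.

Initial states are drawn from a distribution $\mu_1(\xi_0)$. Let $\mu_t$ and $\nu_t$ be the population's distributions of states and of pairs at step $t$. An agent with pair $z$ receives $r_t(z,\nu_t)\in[-1,1]$ and moves according to a measurable kernel $P_t(\cdot\mid z,\nu_t,\xi_t)$, independently of other agents given $\nu_t$ and $\xi_t$. Thus
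$$\mu_{t+1}=\Phi_t(\nu_t,\xi_t),\qquad \Phi_t(\nu,\xi)=\sum_z\nu(z)P_t(\cdot\mid z,\nu,\xi).$$
The return is $\mathbb E\sum_t\gamma^{t-1}r_t$, with $\gamma\in(0,1]$. We write $\|\cdot\|$ for the $\ell_1$ norm. For a decision rule $\pi(a\mid s)$, we write $\mu\otimes\pi$ for the distribution $\mu(s)\pi(a\mid s)$. The following is assumed throughout.

**Assumption 1.** *For all $t,z,\xi$, the maps $\nu\mapsto r_t(z,\nu)$ and $\nu\mapsto P_t(\cdot\mid z,\nu,\xi)$ are $L$-Lipschitz.*

It follows that $\Phi_t(\cdot,\xi)$ is $(1+L)$-Lipschitz.

**Policies.** At the start of step $t$, all agents see a fresh public coin $\omega_t$, which does not affect rewards or transitions. A policy may use the coins so far, private randomness, the agent's own states, its past actions and rewards, and all its observations of others. Private randomness allows different agents to follow different rules. The observations are of one of two kinds.

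- **PDO.** At step $t$ the agent sees the current state and previous action of $k$ fresh agents. These are independent draws from the population's distribution of $(a_{t-1},s_t)$, or from $\mu_1$ when $t=1$.
- **FOR.** The agent sees the same data, but for the same $k$ agents at every step. Observation is one-way. Formally, agents are the vertices of an infinite $k$-ary tree, and each watches its children. Given the shocks and coins, the watched trajectories are independent copies of a typical trajectory.

Let $\mathcal G_t=\sigma(\xi_0,\dots,\xi_{t-1},\omega_1,\dots,\omega_t)$. The policy of the population determines $\mu_t$ and $\nu_t$ recursively, as the conditional laws of $s_t$ and $(s_t,a_t)$ given $\mathcal G_t$.

**Exploitability.** A *deviator* is a single agent that also observes $\mathcal G_t$, and hence the exact mean field. It has no influence on the population. The exploitability $\mathcal E$ of a policy is the supremum of the deviator's return minus the return of a *follower*, an agent that uses the policy. So $\mathcal E\le\varepsilon$ says that the policy is an $\varepsilon$-Nash equilibrium of the fully observed game with public coins. The deviator in our lower bounds uses only its own state, $\mu_t$ and $\omega_1$.

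**Dithered grids.** A dithered grid of width $w$ in $\mathbb R^D$ is the partition into cells $w(U+n+[0,1)^D)$, $n\in\mathbb Z^D$, where $U$ is uniform on $[0,1)^D$. Union bounds over coordinates give, for fixed $x,x'$,
$$\Pr(x,x'\text{ lie in different cells})\le \|x-x'\|/w, \tag{1}$$
$$\Pr(x\text{ is within }\rho\text{ of a cell boundary in some coordinate})\le 2D\rho/w. \tag{2}$$

## 3 Partially Observable Mean Field Play: PDO

In [2], each agent perturbs its estimate of the mean field with private Dirichlet noise. We use public noise instead. All agents round their estimates on the same dithered grid, so that they usually agree. The grids become *coarser* as play proceeds. This keeps future behaviour insensitive to the rounding error made today.

Fix widths $0<w_1\le\dots\le w_H\le w_{H+1}=1$ and finite $w_t$-nets $\mathcal N_t$ of the simplex $\Delta(S)$. For a grid of width $w_t$ with offset $U$, let $[\mu]_{t,U}$ be the point of $\mathcal N_t$ nearest to the centre of the cell containing $\mu$. Ties are broken in a fixed order. Then
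$$\|[\mu]_{t,U}-\mu\|\le(d+1)w_t. \tag{3}$$
Set $V_{H+1}=0$ and $Q_H=r_H$, and define backwards
$$Q_t(z,\nu)=r_t(z,\nu)+\gamma\,\mathbb E_{\xi_t}\sum_{s'}P_t(s'\mid z,\nu,\xi_t)\,V_{t+1}(s',\Phi_t(\nu,\xi_t)), \tag{4}$$
$$\operatorname{supp}\pi_t^q(\cdot\mid s)\subseteq\arg\max_a Q_t(s,a,q\otimes\pi_t^q)\qquad(q\in\mathcal N_t,\ s\in S), \tag{5}$$
$$V_t(s,\mu)=\mathbb E_U\max_a Q_t(s,a,q\otimes\pi^q_t),\qquad q=[\mu]_{t,U}. \tag{6}$$
Here $\pi_t^q$ is any fixed solution of (5), that is, an equilibrium of the stage game at $q$. Lemma 1 in Appendix A shows that one exists. We need neither uniqueness nor continuity in $q$.

## 4 Partially Observable Mean Field Play: FOR

An agent that keeps its neighbours sees entire transitions $(s_t,a_t,s_{t+1})$, so it can estimate the kernel realized at step $t$. The agents use this estimate to agree on a *substitute shock*, which has the correct distribution and produces nearly the same kernel. They then play as if in a shadow copy of the game driven by the substitute shocks.

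Regard the initial draw as a step $0$ with a single pair, whose kernel is $P_0=\mu_1(\xi_0)$. Let $\delta=k^{-1/5}$ and $\chi(x)=\min(1,x/\delta)$. Rarely used pairs are down-weighted in the array
$$Y_t(\nu,\xi)=\big(\chi(\nu(z))\,P_t(s'\mid z,\nu,\xi)\big)_{z,s'}.$$
Let $\hat\nu_t$ be the empirical distribution of the watched pairs. Let $\hat P_t$ be their empirical transition frequencies, set to $0$ for unseen pairs. The agent's estimate of the array is $\hat Y_t(z,s')=\chi(\hat\nu_t(z))\hat P_t(s'\mid z)$.

The coin $\omega_{t+1}$ has three independent parts: a dithered grid of width $\delta$ for such arrays, an infinite list of independent copies of $\xi_t$, and an offset $U_{t+1}$ for the rounding of Section 3. Define $\operatorname{match}_t(\nu,y)$ to be the first $\xi$ on the list for which $Y_t(\nu,\xi)$ lies in the same cell as $y$. If there is none, take the first entry of the list.

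The functions (4)–(6) are computed with the widths
$$w_t=\frac{\delta\, w_{t+1}}{4(1+L)H(d+1)}. \tag{7}$$
These very fine grids are applied only to the shadow mean field, which each agent computes exactly.

## 5 Algorithm Implementations

Each agent runs the following on its own observations.

**Algorithm 1 (PDO).** At each step $t$:

1. Read an offset $U_t$ from the public coin.
2. Compute the empirical distribution $\hat\mu_t$ of the $k$ visible states.
3. Set $q=[\hat\mu_t]_{t,U_t}$ and draw the action from $\pi_t^q(\cdot\mid s_t)$.

**Algorithm 2 (FOR).** With private probability $\delta$, become an *explorer* and play uniformly random actions throughout. Otherwise set $\nu_0^{\rm sh}=\nu_0$, and at each step $t$:

1. Compute the substitute shock $\hat\xi_{t-1}=\operatorname{match}_{t-1}(\hat\nu_{t-1},\hat Y_{t-1})$.
2. Update the shadow mean field, $\mu_t^{\rm sh}=\Phi_{t-1}(\nu^{\rm sh}_{t-1},\hat\xi_{t-1})$.
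3. Set $q=[\mu^{\rm sh}_t]_{t,U_t}$ and $\nu_t^{\rm sh}=\mu_t^{\rm sh}\otimes\pi_t^q$.
4. Draw the action from $\pi_t^q(\cdot\mid s_t)$.

## 6 Theoretical Results

We first bound the exploitability in the PDO setting from both sides, then treat FOR, and finally compare the two under discounting. Each theorem is followed by a sketch. Complete proofs are in Appendix A.

**Theorem 1.** *Let $k\ge2$ and $\rho=\sqrt{(\log k)/k}$. If $\rho\le w_1$, Algorithm 1 satisfies*
$$\mathcal E\le 48(1+L)dH\sum_{t=1}^H\gamma^{t-1}\Big(\frac{w_t}{w_{t+1}}+\frac{\rho}{w_t}\Big). \tag{8}$$
*In particular, for any finite action sets, the widths $w_t=\rho^{(H+1-t)/(H+1)}$ give*
$$\mathcal E\le 96(1+L)\,dH^2\Big(\frac{\log k}{k}\Big)^{\frac1{2H+2}}.$$

*Proof (Sketch).* Dithering at step $t+1$ makes $Q_t$ Lipschitz with constant of order $1/w_{t+1}$. Rounding at step $t$ therefore costs $w_t/w_{t+1}$. Agents disagree substantially only when $\mu_t$ is near a cell boundary, which costs $\rho/w_t$. ∎

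The horizon in the exponent might look like a weakness of this policy. Our main result is that no policy avoids it.

**Theorem 2.** *For all $H,k\ge1$ there are games with horizon $H$, $\gamma=1$ and $L=1$, depending on $k$, as follows.*

*(a) A game with $8H$ states and at most $2^{14}H^4k^{1/(2H+2)}$ actions per state, in which every PDO policy has*
$$\mathcal E\ge 2^{-20}H^{-4}\,k^{-\frac1{2H+2}}.$$

*(b) A game with $8$ states and at most two actions per state, in which every PDO policy has $\mathcal E\ge2^{-18}\,4^{-H}k^{-1/(2H)}$.*

*Proof (Sketch).* The mean field encodes a uniform number $u_t$ with amplitude $\sigma_t$, and half of the agents bet on which subinterval contains it. A change of size $\sigma_t$ in the mean field changes the law of $u_{t+1}$, given a hidden part of the shock, by about $\sigma_t/\sigma_{t+1}$. The bets are settled by the guesses made at step $t+1$. If those are correct, a correct bet is worth about $\sigma_t/\sigma_{t+1}$. Winnings and losses cancel in every PDO observation, so later agents cannot react to the hidden part of the shock.

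Take all these ratios to be a large multiple of $\varepsilon$. Accuracy then propagates backwards, and agents at step $1$ must resolve an amplitude of order $\varepsilon^H$. Requiring the other agents to forecast their behaviour costs one more factor of $\varepsilon$. ∎

Fix $H$, $d\ge8H$ and $L\ge1$, and let $\gamma=1$. By Theorems 1 and 2(a), the least $k$ that permits $\mathcal E\le\varepsilon$ in all such games satisfies
$$c\,\varepsilon^{-(2H+2)}\le k\le C\,\varepsilon^{-(2H+2)}\log(1/\varepsilon)$$
for small $\varepsilon$, where $c,C>0$ do not depend on $\varepsilon$. Theorem 2(a) also shows that accuracy $2^{-21}H^{-4}$ requires $k\ge4^{H+1}$.

**Theorem 3.** *In the FOR setting, for every $k\ge1$, Algorithm 2 satisfies*
$$\mathcal E\le C\,\big(M^H+(1+L)^H\big)\,k^{-1/5},$$
*where $C$ is a universal polynomial in $d,M,L,H$.*

*Proof (Sketch).* Matching against the true array produces a substitute with exactly the law of the shock. The shadow game is therefore an exact copy of the game, and the large Lipschitz constants of $Q_t$ never multiply a sampling error. Agents estimate the array to accuracy $(k\delta)^{-1/2}=\delta^2$, so they pick the wrong substitute with probability $O(\delta)$. Explorers cover the pairs that a deviator could reach. ∎

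The two settings coincide at the first step. Theorem 2(a) with $H=1$ therefore gives a lower bound of order $k^{-1/4}$ for FOR as well, with action sets that grow with $k$.

We now turn to infinite horizons. A game is *stationary* if $r_t$, $P_t$ and the law of $\xi_t$ do not depend on $t\ge1$. Fix $\gamma\in(0,1)$ and an even $m\ge2$. Consider the stationary games with $L=1$, at most $m$ actions per state and at most $\log^2(1/\varepsilon)$ states. Let $k_{\rm PDO}(\varepsilon)$ and $k_{\rm FOR}(\varepsilon)$ be the least $k$ for which each such game has a policy with $\mathcal E\le\varepsilon$ in the respective setting.

**Theorem 4.** *As $\varepsilon\to0$,*
$$\frac{1-o(1)}{\log\frac1\gamma+2\log\frac m{m-1}}\ \le\ \frac{\log k_{\rm PDO}(\varepsilon)}{\log^2(1/\varepsilon)}\ \le\ \frac{1+o(1)}{\log\frac1\gamma},$$
*whereas $k_{\rm FOR}(\varepsilon)\le\varepsilon^{-C}$ for a constant $C=C(\gamma,m)$.*

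*Proof (Sketch).* Only $O(\log(1/\varepsilon))$ steps matter. In PDO, step $t$ contributes a factor of roughly $\gamma^t/\varepsilon$ to the required precision. In FOR, each step contributes a constant factor. ∎

The two leading constants for PDO agree in the limit of large $m$.

## 7 Related Work

The closest work is that of Subramanian et al. [2], which supplies the question and the two settings. A graph-attention variant [3] retains a bound of the same form as theirs. Anand, Karmarkar and Qu [4] prove an $\tilde O(k^{-1/2})$ optimality gap for subsampling in a cooperative model with a global agent. Anand and Karmarkar [5] obtain the same rate for equilibria of a cooperative game in which deviators are themselves restricted in what they observe. We treat general rewards and fully informed deviators, so our lower bounds do not conflict with those results.

Saldi, Başar and Raginsky [6] and Yongacoglu, Arslan and Yüksel [7] study equilibria of mean field games under partial information. Cui et al. [8] study the cooperative problem without common noise, where the limiting mean field is deterministic. Benjamin and Abate [9] estimate the mean field over a communication network. Wibault et al. [10] give a learning method for partially observable games with common noise. These works do not determine how many agents must be observed.

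Yardim, Goldman and He [11] show that a mean field equilibrium may need $N\ge\Omega(2^H)$ players to be accurate in the $N$-player game. Their lower bound concerns that particular policy and is caused by expanding dynamics. For fixed $H$, the rate remains $N^{-1/2}$. In Theorem 2, the horizon changes the exponent itself, for all policies, and the state distribution evolves by a contraction.

Several of our tools are classical. Public correlation is a standard device for obtaining equilibria of dynamic games [12, 13]. Dithered quantization goes back at least to Schuchman [14]. Impagliazzo et al. [15] use randomly shifted rounding to make independent samples give identical answers. The matching rule of Section 4 is a form of correlated sampling [16, 17], and the forecasting step of Theorem 2 uses Le Cam's two-point argument. That small private errors can have large strategic effects is familiar from Rubinstein [18] and Carlsson and van Damme [19].

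## 8 Conclusion

For Lipschitz mean field games with independent hidden shocks and public coins, estimating the mean field to accuracy $\varepsilon$ is far from enough for $\varepsilon$-Nash play. With fresh samples, the worst-case sample size has exponent exactly $2H+2$, and it is quasi-polynomial under discounting. Watching the same neighbours removes the horizon from the exponent.

Some gaps remain. We have not removed the logarithm in Theorem 1. With two actions, we locate the PDO exponent only between $2H$ and $2H+2$. We do not know the optimal exponent for FOR. Finite populations and spatially biased visibility are also left for future work.

## Appendix A: Proofs of the Theorems

### A.1 The Q-functions

**Lemma 1.** *The recursion (4)–(6) is well defined, and $|Q_t|,|V_t|\le H-t+1$. The function $V_t(s,\cdot)$ is $(2H/w_t)$-Lipschitz. The function $Q_t(z,\cdot)$ is $\Lambda_t$-Lipschitz, where $\Lambda_t=4(1+L)H/w_{t+1}$.*

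*Proof.* We use backward induction. The bounds on $|Q_t|$ and $|V_t|$ are immediate. Varying in turn the reward, the kernel and $\Phi_t$ in (4) gives $Q_t$ the Lipschitz constant
$$L+HL+2H(1+L)/w_{t+1}\le\Lambda_t.$$
Fix $q$. Send a decision rule $\pi$ to the set of rules supported, at every $s$, on the maximizers of $Q_t(s,\cdot,q\otimes\pi)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a solution of (5).

Finally, use the same $U$ in (6) for $\mu$ and $\mu'$. The integrands agree unless the two points lie in different cells, so (1) gives the Lipschitz bound for $V_t$. ∎

For any agent and any random sequence $\tilde\mu_t$ in $\Delta(S)$, telescoping shows that the return equals
$$\mathbb E V_1(s_1,\tilde\mu_1)+\sum_{t=1}^H\gamma^{t-1}\,\mathbb E\big[r_t(z_t,\nu_t)+\gamma V_{t+1}(s_{t+1},\tilde\mu_{t+1})-V_t(s_t,\tilde\mu_t)\big]. \tag{9}$$
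If $\tilde\mu_1$ is $\mathcal G_1$-measurable, the first term is the same for a deviator and a follower.

### A.2 Proof of Theorem 1

Take $\tilde\mu_t=\mu_t$ in (9). The shock $\xi_t$ is independent of $(z_t,\nu_t)$. By (4), the $t$-th expectation in the sum is therefore $\mathbb E[Q_t(z_t,\nu_t)-V_t(s_t,\mu_t)]$.

Let $q=[\mu_t]_{t,U_t}$. Call step $t$ *good* if every coordinate of $\mu_t$ is farther than $\rho$ from the cell boundaries. By (2), this fails with probability at most $2d\rho/w_t$.

On a good step, Hoeffding's inequality shows that $\hat\mu_t$ leaves the cell of $\mu_t$ with conditional probability at most
$$\alpha=2de^{-2k\rho^2}=2d/k^2\le2d\rho.$$
The sample is fresh, so this also holds given the agent's own state. With (3) and $\rho\le w_t$, we obtain
$$\|\nu_t-q\otimes\pi_t^q\|\le2\alpha+(d+1)w_t\le6dw_t .$$
Write $v(s)=\max_aQ_t(s,a,q\otimes\pi_t^q)$. On a good step, Lemma 1 gives $Q_t(s,a,\nu_t)\le v(s)+6d\Lambda_tw_t$ for every action. For a follower, Lemma 1 and (5) give
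$$\mathbb E[Q_t(z_t,\nu_t)\mid\mathcal G_t,s_t]\ge v(s_t)-6d\Lambda_tw_t-2H\alpha .$$
On other steps, $|Q_t-v|\le2H$. Since $U_t$ is independent of $(s_t,\mu_t)$, we have $\mathbb Ev(s_t)=\mathbb EV_t(s_t,\mu_t)$.

Hence the $t$-th expectation in (9) is at most $\epsilon_t$ for a deviator and at least $-\epsilon_t$ for a follower, where
$$\epsilon_t=6d\Lambda_tw_t+2H\alpha+\frac{4dH\rho}{w_t}\le24(1+L)dH\Big(\frac{w_t}{w_{t+1}}+\frac\rho{w_t}\Big).$$
Summing gives (8). With the stated widths, both ratios are at most $\rho^{1/(H+1)}$, which gives the second bound. ∎

### A.3 Proof of Theorem 2

We prove a more general statement, which is also used for Theorem 4. Let $m\ge2$ be even, and put $\kappa=(1-1/m)^2$ and $\lambda=\kappa\gamma$. Let $W>0$ satisfy
$$128m^4W\lambda^{-H}\le\tfrac12. \tag{10}$$
Set $\sigma_{H+1}=1$ and, for $t\le H$,
$$\eta_t=16m^2W\lambda^{-t},\qquad\sigma_t=8m^2\eta_t\,\sigma_{t+1}=128m^4W\lambda^{-t}\sigma_{t+1}. \tag{11}$$
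Then $\eta_t\le1/4$, $\sigma_t\le1/2$ and $W\le1/64$.

**Lemma 2.** *There are two games with horizon $H$, discount $\gamma$, $L=1$ and $4m$ states, with the following properties.*

*(i) The* full game *has at most $1/W$ actions per state. If $64W\sigma_1\sqrt k\le1$, every PDO policy has $\mathcal E\ge W/64$.*

*(ii) The* reduced game *has at most $m$ actions per state. If $\sigma_1\sqrt k<1$, every PDO policy has $\mathcal E\ge W/64$.*

*Proof.*

**Step 1: A family of densities.** Identify $\mathbb Z_m$ with $\{0,\dots,m-1\}$. For real $u$ and $i\in\mathbb Z_m$, put
$$c(u)=\lfloor mu\rfloor\bmod m,\qquad\varphi(u)=\min\{1,\ m^2\operatorname{dist}(u,\tfrac1m\mathbb Z)\},$$
$$\varphi_i(u)=\varphi(u)\mathbf 1\{c(u)=i\},\qquad\psi_i(u)=\varphi_i(u)-\varphi(u)/m.$$
These functions satisfy
$$\int_0^1\varphi=1-\frac1m,\qquad\int_0^1\psi_i=0,\qquad\sum_i|\psi_i|\le2,\qquad\sum_i|\varphi_i(u)-\varphi_i(u')|\le m^2|u-u'|.$$
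The last inequality holds because $\varphi$ is $m^2$-Lipschitz and vanishes wherever $c$ changes.

For a sign matrix $h\in\{\pm1\}^{m\times m}$, define
$$f_t(v\mid u,h)=1+\eta_t\sum_{i,j}\varphi_i(u)\,h_{ij}\,\psi_j(v),\qquad v\in[0,1].$$
This is a probability density in $v$, bounded below by $1/2$. Its distribution function is $2\eta_tm^2$-Lipschitz in $u$. Its quantile function $T_t(u,h,\zeta)$, $\zeta\in[0,1]$, is therefore $4\eta_tm^2$-Lipschitz in $u$.

**Step 2: The games.** A state consists of a role (*active* or *passive*), a key $y\in\mathbb Z_m$ and a sign $x\in\{\pm1\}$. An active agent chooses $a\in\mathbb Z_m$, and its *guess* is $y+a$.

In the full game, a passive agent chooses $g$ from a set of at most $1/W$ points of $[0,1]$ that comes within $W$ of every point of $[0,1]$. In the reduced game it has one action.

For any distribution $\nu$ on pairs, define
$$\beta(y,a)=2\sum_x\nu(\text{active},y,x,a),\qquad b(j)=\sum_{y+a=j}\beta(y,a),\qquad\bar b=\sum_{j\ge m/2}b(j),$$
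$$u_t(\nu)=\frac2{\sigma_t}\sum_{y,x,a}x\,\nu(\text{active},y,x,a).$$

The initial shock is a uniform number $u_1\in[0,1]$. Initial roles and keys are independent and uniform. Given these, the sign has mean $\sigma_1u_1$ for an active agent and mean $0$ for a passive one. Each later shock is a pair $(h,\zeta)$, where $h$ has independent uniform signs and $\zeta$ is independent and uniform on $[0,1]$.

At every transition, an agent switches role and draws a fresh uniform key $j$. Given $j$, its new sign has mean
$$\sigma_{t+1}T_t(u_t(\nu),h,\zeta)\qquad\text{if it was passive,} \tag{12}$$
$$\frac14\sum_{y'}\beta(y',a)\,(h_{y+a,\,j}-h_{y'+a,\,j})\qquad\text{if it was active with key $y$ and action $a$.} \tag{13}$$
Rewards are zero except in three cases.

- *Bets.* At $t\ge2$, a passive agent with key $j$ and sign $x$ receives $x\,b(j)/2$.
- *Final guess.* At $t=H$, an active agent receives $2W\lambda^{1-H}\varphi_{y+a}(u_H(\nu))$.
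- *Forecast* (full game only). At $t=1$, a passive agent receives $-|g-\bar b|/2$.

We check Assumption 1. The array $\beta$ has total mass at most $2$ and is $2$-Lipschitz in $\nu$. With (10), this shows that all sign means and rewards lie in $[-1,1]$. It also shows that (13), the bets and the forecast reward are $1$-Lipschitz.

Since $u_t(\cdot)$ is $(2/\sigma_t)$-Lipschitz, (12) has Lipschitz constant $8m^2\eta_t\sigma_{t+1}/\sigma_t=1$. The final reward has constant $4m^2W\lambda^{1-H}/\sigma_H\le1$. The $\ell_1$ distance between two laws on $\{\pm1\}$ is the absolute difference of their means. Hence $L=1$.

**Step 3: The matrix $h$ stays hidden.** Fix any PDO policy. Half of the population is active at each step, so the arrays $\beta_t$ and $b_t$ obtained from $\nu_t$ are probability distributions. Write $u_t=u_t(\nu_t)$. This number can be read from $\mu_t$, and it agrees with the initial shock when $t=1$. By (12), $u_{t+1}=T_t(u_t,h,\zeta)$, where $(h,\zeta)=\xi_t$.

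Given $\mathcal G_t$ and $h$, the number $u_{t+1}$ has density $f_t(\cdot\mid u_t,h)$. This density averages to $1$ over $h$. So $u_{t+1}$ is uniform and independent of $\mathcal G_t$, and Bayes' rule gives
$$\mathbb E[h_{ij}\mid\mathcal G_t,u_{t+1},\omega_{t+1}]=\eta_t\,\varphi_i(u_t)\,\psi_j(u_{t+1}). \tag{14}$$

Multiply (13) by $\beta_t(y,a)$ and sum over $y$. The result is zero, by antisymmetry in $y$ and $y'$. Thus, among newly passive agents with any given previous action and new key, the new sign is unbiased. The population's distribution of $(a_t,s_{t+1})$ is therefore a function of $\nu_t$ and $u_{t+1}$ alone.

Now consider an agent that is active at step $t+1$. The conditional law of its history through step $t$ is determined by $\mathcal G_t$. It was passive at step $t$, so its own transition depends on $\xi_t$ only through $u_{t+1}$. The same is true of its fresh observations. Consequently,
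$$b_{t+1}\text{ is measurable with respect to }\sigma(\mathcal G_t,u_{t+1},\omega_{t+1}). \tag{15}$$

**Step 4: Accuracy propagates backwards.** Let $p_t=b_t(c(u_t))$ be the fraction of active agents that guess correctly, and put
$$e_t=\mathbb E[\varphi(u_t)(1-p_t)].$$
Consider the deviator that guesses $c(u_t)$ whenever it is active. In the full game, if it is passive at step $1$, it chooses the $g$ nearest to $\bar b_1$. It can do so because $\bar b_1$ is a function of $u_1$ and $\omega_1$.

A follower's expected reward from bets is zero, since passive signs are unbiased for every key. The deviator is active at step $t$ with probability $1/2$. In that case its key is uniform, and so is its action. By (13), for $t<H$, its expected bet reward at step $t+1$ is
$$\frac1{16m^2}\,\mathbb E\sum_jb_{t+1}(j)\Big(h_{c(u_t),j}-\sum_ib_t(i)h_{ij}\Big).$$
Apply (14) and (15), and multiply by the discount $\gamma^t$. The deviator's gain from this bet is
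$$W\kappa^{-t}\,\mathbb E\Big[\varphi(u_t)(1-p_t)\,\varphi(u_{t+1})\Big(p_{t+1}-\frac1m\Big)\Big].$$
Write $p_{t+1}-1/m=(1-1/m)-(1-p_{t+1})$. Since $u_{t+1}$ is uniform and independent of $\mathcal G_t$, the first part contributes $\kappa e_t$ to the expectation. Since $0\le\varphi(u_t)(1-p_t)\le1$, the second part subtracts at most $e_{t+1}$. The gain is therefore at least
$$W\big(\kappa^{1-t}e_t-\kappa^{-t}e_{t+1}\big).$$
The gain from the final guess is $W\kappa^{1-H}e_H$. These terms telescope, and we obtain
$$\mathcal E\ge We_1+F. \tag{16}$$
Here $F\ge0$ is the gain from the forecast, and $F=0$ in the reduced game.

**Step 5: The first step.** If $e_1\ge1/64$, then (16) proves both claims. Suppose that $e_1<1/64$. We have
$$1-p_1\le\mathbf 1\{\varphi(u_1)<1/8\}+8\varphi(u_1)(1-p_1),$$
and $\Pr(\varphi(u_1)<1/8)=1/(4m)\le1/8$. Hence $\mathbb Ep_1\ge3/4$.

Write $\bar b(u)$ for $\bar b_1$ when $u_1=u$, suppressing $\omega_1$. For almost every $u$, we have $p_1\le\bar b(u)$ if $u\ge1/2$, and $p_1\le1-\bar b(u)$ otherwise. It follows that
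$$\mathbb E_{\omega_1}\int_0^{1/2}\big(\bar b(u+\tfrac12)-\bar b(u)\big)\,du\ge\frac14. \tag{17}$$

The Kullback–Leibler divergence between signs with means $\theta,\theta'\in[-\frac12,\frac12]$ is at most their $\chi^2$ divergence, which is at most $\frac43(\theta-\theta')^2$. At step $1$, an agent of either role sees its own state and $k$ others, each active with probability $1/2$. The divergence between its data under $u_1=u$ and under $u_1=u'$ is thus at most
$$\tfrac43\big(\tfrac k2+1\big)\sigma_1^2(u-u')^2\le2k\sigma_1^2(u-u')^2.$$
By Pinsker's inequality, for each role and each $\omega_1$, the laws of its state and action satisfy
$$\mathrm{TV}\le\sigma_1\sqrt k\,|u-u'|. \tag{18}$$
If $\sigma_1\sqrt k<1$, then (18) makes the left side of (17) smaller than $1/4$. This contradiction proves (ii).

For (i), let $n=\lceil\sigma_1\sqrt k\rceil$. The hypothesis and $W\le1/64$ give $n\le1/(32W)$. Let $\ell(u)$ be a passive follower's expected error $|g-\bar b(u)|$, given $u_1=u$ and $\omega_1$.

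If $|u-u'|=1/(2n)$, then by (18) the two laws of $g$ overlap in mass at least $1/2$. The triangle inequality then gives
$$\ell(u)+\ell(u')\ge\tfrac12|\bar b(u)-\bar b(u')|.$$
Split $[u,u+\frac12]$ into $n$ equal intervals, apply this inequality to each, and integrate over $u\in[0,\frac12]$. The integral in (17) is at most $4n\int_0^1\ell$. Therefore $\mathbb E\ell(u_1)\ge1/(16n)\ge2W$.

The deviator's error is at most $W$, and it is passive at step $1$ with probability $1/2$. So $F\ge W/4$, and (16) proves (i). ∎

*Remark.* In these games the sequence $\mu_t$ does not depend on the policy. Two reachable values of $\mu_t$ are at distance $\sigma_t|u_t-u_t'|/2$. By Step 1 and (11), one transition with the same shock shrinks this distance by a factor of at least $2$. This is the contraction mentioned in Sections 1 and 7.

We now deduce Theorem 2. Let $\gamma=1$ and $\tau=128m^4W\kappa^{-H}$. Then $\sigma_1\le\tau^H$ and $64W\le\tau$.

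For (a), take $m=2H$ and choose $W$ so that $\tau=\frac12k^{-1/(2H+2)}$. Then (10) holds, and $64W\sigma_1\sqrt k\le\tau^{H+1}\sqrt k\le1$. Since $\kappa^H=(1-\frac1{2H})^{2H}\ge\frac14$, we have $W\ge2^{-14}H^{-4}k^{-1/(2H+2)}$. Apply Lemma 2(i).

For (b), take $m=2$ and $\tau=\frac12k^{-1/(2H)}$. Then $\sigma_1\sqrt k<1$ and $W=2^{-12}4^{-H}k^{-1/(2H)}$. Apply Lemma 2(ii). ∎

### A.4 Proof of Theorem 3

Here $C$ denotes a polynomial in $d,M,L,H$ that may change from line to line. Define the ideal substitute
$$\tilde\xi_t=\operatorname{match}_t(\nu_t,Y_t(\nu_t,\xi_t)).$$
Let $\tilde\mu_t$, $\tilde\pi_t$ and $\tilde\nu_t=\tilde\mu_t\otimes\tilde\pi_t$ be the shadow mean field, decision rule and pair distribution that Algorithm 2 computes from the ideal substitutes. They are $\mathcal G_t$-measurable.

**Step 1: The ideal substitute has the correct law.** Condition on all play through the actions of step $t$, and on the grid in $\omega_{t+1}$. For a cell $B$, let $E_B=\{\xi:Y_t(\nu_t,\xi)\in B\}$.

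The shock falls in $E_B$ with probability $\Pr(E_B)$. In that case $\tilde\xi_t$ has the law of the shock conditioned on $E_B$. There are countably many cells, so those of probability zero can be ignored. Summing over cells shows that $\tilde\xi_t$ has the law of $\xi_t$ and is independent of the play through step $t$.

Put $\Delta_t(z)=\|P_t(\cdot\mid z,\nu_t,\xi_t)-P_t(\cdot\mid z,\nu_t,\tilde\xi_t)\|$. The two arrays $Y_t$ share a cell, so almost surely
$$\chi(\nu_t(z))\,\Delta_t(z)\le d\delta\qquad\text{for every }z. \tag{19}$$

**Step 2: Agents usually find it.** We show that $\Pr(\hat\xi_t\ne\tilde\xi_t)\le C\delta$.

Given $\mathcal G_t$, the watched pairs are independent with law $\nu_t$. Also $|\chi(x)-\chi(y)|\le|x-y|/\max(y,\delta)$ for $x,y\ge0$. Hence
$$\mathbb E|\chi(\hat\nu_t(z))-\chi(\nu_t(z))|\le\mathbb E\frac{\sqrt{\nu_t(z)/k}}{\max(\nu_t(z),\delta)}\le\frac1{\sqrt{k\delta}}=\delta^2.$$
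Given in addition the watched pairs and $\xi_t$, the next states are independent. For a pair $z$ that was seen, each entry of $\hat P_t(\cdot\mid z)$ has expected error at most $(k\hat\nu_t(z))^{-1/2}$. Since $\chi(x)\le\sqrt{x/\delta}$, multiplying this error by $\chi(\hat\nu_t(z))$ gives at most $\delta^2$. Unseen pairs have weight zero.

Together with Assumption 1 and $\mathbb E\|\hat\nu_t-\nu_t\|\le\sqrt{dM/k}$, these bounds give
$$\mathbb E\|\hat Y_t-Y_t(\nu_t,\xi_t)\|\le C\delta^2,\qquad\mathbb E\|Y_t(\hat\nu_t,\xi_t)-Y_t(\nu_t,\xi_t)\|\le C\delta^2. \tag{20}$$
The grid is independent of these arrays. By (1) and the first bound, $\hat\xi_t=\operatorname{match}_t(\hat\nu_t,Y_t(\nu_t,\xi_t))$ except with probability $C\delta$.

It remains to replace $\hat\nu_t$ by $\nu_t$. Condition on both and on the grid, and let $E'_B=\{\xi:Y_t(\hat\nu_t,\xi)\in B\}$. If $\xi_t\in E_B$, the two matches can differ only if the first listed element of $E_B\cup E_B'$ lies in the symmetric difference. This has total probability at most
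$$\sum_{B:\Pr(E_B)>0}\Pr(E_B)\frac{\Pr(E_B\triangle E'_B)}{\Pr(E_B\cup E'_B)}\le\sum_B\Pr(E_B\triangle E_B').$$
The last sum is twice the probability that $Y_t(\nu_t,\xi_t)$ and $Y_t(\hat\nu_t,\xi_t)$ lie in different cells. By (1) and (20), its expectation is at most $C\delta$.

A union bound over steps, together with the probability $\delta$ of exploring, gives the following coupling.

$(\ast)$ *Except with probability $C\delta$, a follower's action at step $t$ equals a draw from $\tilde\pi_t(\cdot\mid s_t)$ made with fresh private randomness.*

**Step 3: The shadow stays close.** Let $D_t=\mathbb E\|\nu_t-\tilde\nu_t\|$, so that $D_0=0$. Since $\nu_t(z)\le\chi(\nu_t(z))$, (19) gives
$$\|\mu_{t+1}-\tilde\mu_{t+1}\|\le\sum_z\nu_t(z)\Delta_t(z)+(1+L)\|\nu_t-\tilde\nu_t\|\le C\delta+(1+L)\|\nu_t-\tilde\nu_t\|.$$
By $(\ast)$, $\mathbb E\|\nu_{t+1}-\mu_{t+1}\otimes\tilde\pi_{t+1}\|\le C\delta$. Thus $D_{t+1}\le(1+L)D_t+C\delta$, and
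$$D_t\le C(1+L)^H\delta. \tag{21}$$

**Step 4: Explorers cover every deviation.** Condition on all shocks and coins. Let $o_t$ be the law of $z_t$ for an arbitrary agent, and $\bar o_t$ the law for an explorer. We claim that $o_t\le M^t\bar o_t$.

The initial state laws agree. If the state marginals satisfy $o_t(s)\le M^{t-1}\bar o_t(s)$, then $o_t(s,a)\le o_t(s)\le M^t\bar o_t(s,a)$. Both agents move by the same kernel, so $o_{t+1}(s')\le M^t\bar o_{t+1}(s')$. This proves the claim.

Since $\nu_t\ge\delta\bar o_t$ and $o_t\le1$, it follows that $o_t(z)\le M^t\chi(\nu_t(z))$. By (19), every agent satisfies
$$\mathbb E\Delta_t(z_t)\le CM^H\delta. \tag{22}$$

**Step 5: Comparing returns.** Apply (9) with the shadow $\tilde\mu_t$. For $t<H$,
$$\mathbb EV_{t+1}(s_{t+1},\tilde\mu_{t+1})=\mathbb E\sum_{s'}P_t(s'\mid z_t,\nu_t,\xi_t)\,V_{t+1}(s',\Phi_t(\tilde\nu_t,\tilde\xi_t)).$$
Replacing the kernel by $P_t(\cdot\mid z_t,\tilde\nu_t,\tilde\xi_t)$ changes this by at most $H(\mathbb E\Delta_t(z_t)+LD_t)$. For every $t\le H$, replacing $\nu_t$ by $\tilde\nu_t$ in the reward costs at most $LD_t$. By Step 1, (4), (21) and (22), the $t$-th expectation in (9) is within $C(M^H+(1+L)^H)\delta$ of
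$$\mathbb E[Q_t(z_t,\tilde\nu_t)-V_t(s_t,\tilde\mu_t)]. \tag{23}$$

Let $q=[\tilde\mu_t]_{t,U_t}$. By (3), (7) and Lemma 1,
$$|Q_t(z,\tilde\nu_t)-Q_t(z,q\otimes\pi_t^q)|\le\Lambda_t(d+1)w_t=\delta.$$
The offset $U_t$ is independent of $(s_t,\tilde\mu_t)$. By (6), the quantity (23) is therefore at most $\delta$ for any deviator. By (5), (6) and $(\ast)$, it is at least $-C\delta$ for a follower. Summing over $t$ proves the theorem. ∎

### A.5 Proof of Theorem 4

**Lower bound for PDO.** Use the reduced game of Lemma 2 with $W=128\varepsilon$, and let $H$ be the largest integer satisfying (10). Then
$$H=(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/\lambda)}.$$
To make the game stationary, add the step number to the local state, and send every agent to an absorbing state with zero reward after step $H$. In the definitions of $\beta$ and $u_t(\nu)$, also sum over this new coordinate. The Lipschitz bounds and the proof of Lemma 2 are unchanged. The game has $4mH+1\le\log^2(1/\varepsilon)$ states for small $\varepsilon$.

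By (10) and (11), $\sigma_t/\sigma_{t+1}\le\lambda^{H-t}$, so $\sigma_1\le\lambda^{H(H-1)/2}$. Lemma 2(ii) gives $\mathcal E\ge2\varepsilon$ whenever $k<\sigma_1^{-2}$. Hence
$$\log k_{\rm PDO}(\varepsilon)\ge H(H-1)\log\frac1\lambda=(1-o(1))\frac{\log^2(1/\varepsilon)}{\log(1/\lambda)}.$$
Finally, $\log\frac1\lambda=\log\frac1\gamma+2\log\frac m{m-1}$.

**Upper bound for PDO.** Run Algorithm 1 for the game truncated to $H$ steps, and play arbitrarily afterwards. The later steps add at most $2\gamma^H/(1-\gamma)$ to the exploitability.

Take $w_t=\gamma^{H+1-t}w_{t+1}$, so that $w_1=\gamma^{H(H+1)/2}$. Let $k\ge2$ be least such that $\rho\le\gamma^Hw_1$. Then $\log k=(1+o(1))H^2\log(1/\gamma)$ as $H\to\infty$. By (8),
$$\mathcal E\le\Big(192\,dH^2+\frac2{1-\gamma}\Big)\gamma^H.$$
Since $d\le\log^2(1/\varepsilon)$, this is at most $\varepsilon$ for some $H=(1+o(1))\log(1/\varepsilon)/\log(1/\gamma)$. This gives the upper bound.

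**Upper bound for FOR.** Truncate at a horizon $H=O(\log(1/\varepsilon))$ with $2\gamma^H/(1-\gamma)\le\varepsilon/2$. The coefficient of $k^{-1/5}$ in Theorem 3 is then at most $\varepsilon^{-O(1)}$, with the exponent depending only on $\gamma$ and $m$. So some $k\le\varepsilon^{-O(1)}$ gives $\mathcal E\le\varepsilon$. ∎
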